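\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\size}{size}
\newcommand{\one}{\mathbf{1}}

\title{On the Price of an Excluded Minor in Dynamic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Series and parallel composition do not build every DAG that occurs in min-plus dynamic programming (DP). We ask whether a richer stock of topologies, such as all planar DAGs, can express every DP at polynomial cost. We prove that no class with an excluded minor can. The Viterbi recurrence with $q$ states and $T$ steps has a DAG with $O(q^2T)$ edges, yet every $K_h$-minor-free DAG computing the same function has at least $T^{\log_2 q-O(\log h)}$ edges. Series-parallel DAGs already attain the exponent $\log_2 q+1$, and a loss of order $\log h$ is necessary. More generally, for any fixed interaction graph, the minor-free size of pairwise energy minimization grows as $q$ to the power of its treedepth. The bounds separate planar from general monotone algebraic branching programs superpolynomially. The proof equips every minor-free graph with vertex weights that behave like the radii of a circle packing.
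\end{abstract}

\section{Introduction}\label{sec:intro}

The function that a dynamic program computes does not determine its graph. Lim and Yoshida \cite{ly} make this precise for two-terminal DAGs, and they exhibit a hierarchy of ways to compose such DAGs. Series and parallel composition miss the Wheatstone bridge. Substitution into the edges of a template misses the gluing of internal vertices, which min-subarray uses. They conclude that richer operations are called for.

Their separations concern topology. Every DAG is equivalent to its deshared normal form, which is series-parallel, so at the level of functions the only thing a topology can save is size. This raises two questions: (1) Is there a restricted class of topologies that represents every DP with polynomial overhead? (2) If not, how much can such a class gain over series and parallel composition as the input grows longer? The natural candidates all exclude a minor. They include the DAGs generated by finitely many templates or gluing rules, the planar grids of sequence alignment, and grids with a few added global vertices.

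The series-parallel case is understood, because these DAGs are monotone formulas. Snir \cite{snir} separated monotone formulas from monotone algebraic branching programs (ABPs) superpolynomially. The work closest to ours is that of Komarath, Pandey and Rahul \cite{kpr}, who showed that the monotone complexity of a homomorphism polynomial is governed by treedepth for formulas and by pathwidth for ABPs. D\"orfler and Rogovskyy \cite{dr} prove lower bounds for monotone ABPs of bounded width. Both restrictions force bounded treewidth. For planar ABPs, Ramya and Shastri \cite{rs} prove an $\Omega(n\log n)$ bound that allows subtraction. We know of no earlier superpolynomial separation between planar and general monotone ABPs.

The planar case cannot be reduced to the series-parallel one. Along a line in input space, a series-parallel DAG with $m$ edges has at most $m$ linear pieces, whereas Gajjar and Radhakrishnan \cite{gr} construct planar DAGs with $m^{\Omega(\log m)}$ pieces. Planar DAGs are therefore superpolynomially more succinct than series-parallel ones on some functions.

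We answer the first question negatively for every class with an excluded minor, and we answer the second for pairwise energy minimization, which includes the Viterbi recurrence (Section~\ref{sec:main}). The main tool is a theorem about undirected graphs: every path in a minor-free graph contains a well-placed set of vertices drawn from a small fixed family (Section~\ref{sec:witness}). Section~\ref{sec:composition} applies the result to the hierarchy of \cite{ly}.

\section{The lower bound: one exponent for every excluded minor}\label{sec:main}

Appendix~\ref{app:background} collects the graph theory we use. A \emph{two-terminal DAG} $G$ has a source $s$ and a sink $z$, and each of its vertices lies on an $s$--$z$ path. Each edge carries a variable or a constant in $\mathbb R\cup\{+\infty\}$. Parallel edges and repeated variables are allowed. The function $f_G$ is the least weight of an $s$--$z$ path, and $|G|$ is the number of edges. Minors always refer to the underlying undirected graph.

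Let $\size_h(f)$ be the least $|G|$ among $K_h$-minor-free DAGs such that $f_G=f$ on all nonnegative real inputs. Define $\size_{\mathrm{sp}}(f)$ likewise for series-parallel DAGs. Asking for agreement only on nonnegative inputs strengthens the lower bounds. Our upper bounds produce the formal polynomial itself, so all results hold for both congruences $\approx_{\mathrm f}$ and $\approx_{\mathrm v}$ of \cite{ly}.

Fix a simple graph $F$ and a number $q$ of states. Take one variable $x_{e,\tau}$ for each edge $e$ of $F$ and each assignment $\tau:e\to[q]$ to its two ends. The \emph{minimum energy} is
\[
  f_{F,q}(x)=\min_{\sigma:V(F)\to[q]}\ \sum_{e\in E(F)}x_{e,\sigma|_e}.
\]
We write $\td(F)$ for the treedepth of $F$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $h\ge4$, all $q\ge1$ and every connected graph $F$ of maximum degree $\Delta\ge1$,
\[
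  \Bigl(\frac{q}{h^{C\Delta}}\Bigr)^{\td(F)}
  \le\ \size_h(f_{F,q})\ \le\ \size_{\mathrm{sp}}(f_{F,q})\ \le\ |E(F)|\,q^{\td(F)}.
\]
\end{theorem}

Appendix~\ref{app:main} contains the proof. For fixed $F$ and $h$ the size is $\Theta(q^{\td(F)})$, so all $K_h$-minor-free topologies together save only a constant factor over series and parallel composition. The upper bound is the elimination-tree construction of \cite{kpr}, and the contribution here is the lower bound. It also applies to monotone ABPs whose edges carry variables or nonnegative constants. Indeed, if such a program has the same monomials as $f_{F,q}$, then replacing its positive constants by $0$ and its zero constants by $+\infty$ gives a DAG computing $f_{F,q}$.

Since $C$ does not depend on $F$, we can also let the length grow. When $F$ is a path with $T$ edges, $f_{F,q}$ is the \emph{Viterbi function} $V_{T,q}$, the tropical form of iterated matrix multiplication. Its usual DAG, the trellis, has $q^2T+2q$ edges.

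\begin{corollary}\label{cor:viterbi}
For $q\ge h\ge4$ and $T\ge1$,
\[
  T^{\,\log_2q-2C\log_2h}\ \le\ \size_h(V_{T,q})\ \le\ O_{q,h}\bigl(T^{\,\log_2q-\log_2h+4}\bigr).
\]
For fixed $h\geq 4$, the function $V_{n,n}$ has a DAG with $n^3+2n$ edges, while $\size_h(V_{n,n})=n^{\log_2n+O_h(1)}$.
\end{corollary}

Thus the best exponent of $T$ is $\log_2q-\Theta(\log h)$ for large $h$, and any polynomial-size DAG for $V_{n,n}$ has a clique minor of order $n^{\Omega(1)}$. All corollaries are proved in Appendix~\ref{app:corollaries}.

\section{Short witnesses for long paths}\label{sec:witness}

In a formula, a leaf determines all of its ancestors, and formula lower bounds rest on this fact. A grid has no such tree structure. We show that in a minor-free graph one vertex of a path still determines many others, at the cost of a bounded number of choices for each.

Say that a finite simple graph $U$ has \emph{minor density at most $D$}, where $D\ge1$, if every simple minor of $U$ with $n$ vertices has at most $Dn$ edges. Throughout, put
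\[
  \gamma=\frac1{480\sqrt D},\qquad \Lambda=1728\,\gamma^{-5}.
\]
Given positive vertex weights $\omega$, call distinct vertices $u,v$ \emph{near} if they are joined by a path whose interior vertices have total weight at most $\gamma\min(\omega(u),\omega(v))$. Set
\[
  \kappa(u,v)=\min\bigl(1,\ \omega(v)/\omega(u)\bigr)^3.
\]

\begin{proposition}\label{prop:weights}
Every graph of minor density at most $D$ has positive vertex weights such that, for every vertex $u$,
\[
  \sum_{v\text{ near }u}\kappa(u,v)\le2\gamma^{-2}.
\]
\end{proposition}

The model is a circle packing, in which only boundedly many disks can lie close to a given disk while being at least as large. Peled \cite{peled} used this property, one scale at a time, to bound site percolation on planar graphs, and his argument suggested our approach. In Appendix~\ref{app:weights} we construct the weights without any embedding. We adapt the method of Biswal, Lee and Rao \cite{blr} and of Kelner, Lee, Price and Teng \cite{klpt}, in which a flow of small $\ell_2$ congestion is rounded to a dense minor. The difference is that our constraints depend on the weights being constructed and must hold at all scales at once.

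\begin{theorem}\label{thm:witness}
Let $U$ have $N$ vertices and minor density at most $D$. There is a family of nonempty vertex sets of $U$, called \emph{witnesses}, with the following properties.
\begin{itemize}
\item[(i)] \emph{Scarcity.} For each $k$, at most $N\Lambda^k$ witnesses have size $k$.
\item[(ii)] \emph{Depth.} Let $P$ be a path in $U$, and let $(B_v)_{v\in P}$ be a path decomposition of a graph $F$, indexed along $P$. Then some witness $Y\subseteq V(P)$ satisfies $\bigl|\bigcup_{v\in Y}B_v\bigr|\ge\td(F)$.
\end{itemize}
\end{theorem}

We prove this in Appendix~\ref{app:witness}. It is essential that $\Lambda$ does not depend on the length of $P$, since any loss growing with the length would erase Corollary~\ref{cor:viterbi} for fixed $q$.

The link to Theorem~\ref{thm:main} is a counting argument. In a DAG for $f_{F,q}$, each assignment $\sigma$ has a path, and each vertex on that path fixes the states in one bag of a path decomposition of $F$. A witness whose bags cover $b$ vertices of $F$ can serve at most a $q^{-b}$ fraction of the assignments. Depth makes $b$ large, and scarcity then makes $N$ large.

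\section{The limits of composition}\label{sec:composition}

\paragraph{Templates and gluings.}
The \emph{edge substitution} $\Phi_H$ of \cite{ly} replaces each edge of a two-terminal template $H$ by a two-terminal DAG. For operations on internal vertices, consider graphs with marked vertices, starting from single edges with both ends marked. A \emph{gluing of order $h$} takes disjoint graphs with at most $h$ marked vertices in total, identifies some of those vertices, and erases some marks. The min-subarray merge of \cite{ly} is a gluing of order $8$.

\begin{corollary}\label{cor:composition}
Let $h\ge4$, and let $G$ be built from single edges either
\begin{itemize}
\item[(i)] by edge substitutions with $K_h$-minor-free templates of any size, or
\item[(ii)] by gluings of order $h$.
\end{itemize}
If $G$ computes $V_{T,q}$, then $|G|\ge T^{\,\log_2q-2C\log_2(h+1)}$.
\end{corollary}

Admitting the Wheatstone bridge, or even every planar template, therefore lowers the series-parallel exponent $\log_2 q+1$ by at most an absolute constant.

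\paragraph{Forbidden homeomorphs.}
Series-parallel networks are characterized by one forbidden homeomorphic subgraph \cite{duffin}. We can say exactly which undirected prohibitions of this kind are expensive.

\begin{corollary}\label{cor:dichotomy}
Fix a simple graph $H$, and consider the DAGs whose underlying graph contains no subdivision of $H$. If $H$ has a vertex of degree at least $4$, then every DAG $G$ has the same path polynomial as a member of this class with at most $3|G|$ edges. Otherwise, every member computing $V_{n,n}$ has at least $n^{\log_2n-O_H(1)}$ edges.
\end{corollary}

\paragraph{Substitution.}
The substitutions $x_i\mapsto+\infty$ and $x_i\mapsto0$ studied in \cite{ly} delete or relabel edges, so they preserve an excluded minor. The lower bound thus passes to every DP that specializes to a Viterbi function. For example, the complete DAG on $n$ vertices contains a trellis with $q$ and $T$ both close to $\sqrt n$. For fixed $h$, a $K_h$-minor-free DAG computing its shortest-path function needs $n^{(1/4-o(1))\log_2n}$ edges.

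\section{Conclusion}\label{sec:conclusion}

No finite set of templates, and no finite set of gluing rules, expresses all DPs efficiently. A class of topologies with polynomial overhead must contain every graph as a minor. On the Viterbi recurrence, the $K_h$-minor-free topologies improve the series-parallel length exponent by only $\Theta(\log h)$.

We have not optimized $C$. The proof gives a large value, so the bound for fixed $q$ is informative only when $q$ is large. The exact coefficient of $\log_2h$ in Corollary~\ref{cor:viterbi} remains open, as does the price of forbidding a \emph{directed} subdivision, a restriction that can leave room for large undirected clique minors.

\appendix

\section{Minors and treedepth in brief}\label{app:background}

We use four standard facts about minors. The first is the theorem of Kostochka and Thomason \cite{kostochka,thomason}, and the others are elementary \cite{diestel}.
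\begin{itemize}
\item[(M1)] A $K_h$-minor-free graph has minor density $O(h\sqrt{\log h})$.
\item[(M2)] For $h\ge4$, a $K_h$-minor-free multigraph remains so when edges are subdivided. Gluing two $K_h$-minor-free graphs along a clique gives a $K_h$-minor-free graph.
\item[(M3)] A graph with a tree decomposition whose bags have size at most $k$ has no $K_{k+1}$ minor. Series-parallel DAGs have no $K_4$ minor.
\item[(M4)] If $H$ has maximum degree at most $3$, every graph with an $H$ minor contains a subdivision of $H$.
\end{itemize}

A \emph{path decomposition} of $F$ is a sequence of subsets of $V(F)$, called bags, such that each edge lies in some bag and the bags containing any given vertex form a nonempty interval. An \emph{elimination forest} of $F$ is a rooted forest on $V(F)$ in which every edge of $F$ joins a vertex to one of its ancestors. Its depth is the largest number of vertices on a root-to-leaf path, and $\td(F)$ is the least possible depth, with $\td(\emptyset)=0$. We have $\td(F)\le|A|+\td(F-A)$ for $A\subseteq V(F)$. The treedepth of a disjoint union is the maximum over its parts, and a path with $T$ edges has treedepth $\lceil\log_2(T+2)\rceil$ \cite{sparsity}.

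\section{Construction of the weights}\label{app:weights}

Let $U$ have $N$ vertices and minor density at most $D$. Norms and inner products are Euclidean on $\mathbb R^{V(U)}$.

\begin{definition}
A \emph{spider} $S$ consists of a center $u$, a set of $r\ge4D$ distinct \emph{feet} other than $u$, and one path from $u$ to each foot, called a \emph{leg}. Legs may overlap and may pass through other feet. The \emph{load} of $S$ is the vector
\[
  a_S=\frac1{\sqrt r}\,\one_u+\frac1r\sum_{\text{legs }L}\one_{\operatorname{int}(L)},
\]
where $\operatorname{int}(L)$ is the set of interior vertices of $L$.
\end{definition}

Every entry of $a_S$ lies in $[0,1]$. The first lemma shows that many spiders standing on few feet must overlap heavily.

\begin{lemma}\label{lem:congestion}
If the spiders $S_1,\dots,S_t$, not necessarily distinct, have all their feet in a set $A$, then
\[
  t\le8\sqrt{D|A|}\ \Bigl\|\sum_{i=1}^t a_{S_i}\Bigr\|.
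\]
\end{lemma}

\begin{proof}
Assume $t\ge1$, and let $S_i$ have center $u_i$ and $r_i$ legs. Write $\sum_i a_{S_i}=c+\ell$, where $c=\sum_i r_i^{-1/2}\one_{u_i}$ and $\ell$ is the contribution of the legs. Put $\rho=\|c+\ell\|>0$ and $n=|A|$.

\emph{Sampling.} Fix $\lambda>0$. Independently for each $i$, take a Poisson number of copies of $S_i$ with mean $\lambda/r_i$. The expected number of legs is $\lambda t$, and the expected number of copies is at most $\lambda t/(4D)$. The expected number of ordered pairs of distinct copies of types $(i,j)$ is $\lambda^2/(r_ir_j)$, including when $i=j$.

\emph{Discarding.} List the copies in nonincreasing order of their number of legs. Discard a leg of a copy if
\begin{itemize}
\item[(a)] its interior meets $A$;
\item[(b)] its interior contains the center of another copy, or meets the interior of a leg of another copy; or
\item[(c)] an earlier copy has the same center.
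\end{itemize}
In expectation, (a) discards at most $\lambda\langle\ell,\one_A\rangle\le\lambda\sqrt n\,\rho$ legs. Since $1/r_j\le1/\sqrt{r_j}$, rule (b) discards at most $\lambda^2\langle\ell,c+\ell\rangle$. Rule (c) discards at most
\[
  \lambda^2\sum_{i,j:\,u_i=u_j}\frac{\min(r_i,r_j)}{r_ir_j}
  \le\lambda^2\sum_{i,j:\,u_i=u_j}\frac1{\sqrt{r_ir_j}}=\lambda^2\|c\|^2.
\]
The last two bounds sum to at most $\lambda^2\rho^2$.

\emph{The minor.} For each vertex $u$ that lies in $A$ or is the center of a copy, let $C_u$ consist of $u$ and the interiors of the surviving legs with center $u$. Each $C_u$ is connected. By (a) and (b), these sets are pairwise disjoint. A surviving leg with center $u$ and foot $v$ supplies an edge between $C_u$ and $C_v$. By (c), each ordered pair $(u,v)$ arises at most once. Contracting the sets $C_u$ therefore shows that the number of surviving legs is at most $2D(n+\text{number of copies})$. Taking expectations,
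\[
  \lambda t-\lambda\sqrt n\,\rho-\lambda^2\rho^2\le2Dn+\lambda t/2.
\]
The choice $\lambda=\sqrt{2Dn}/\rho$ gives $t\le(4\sqrt{2D}+2)\sqrt n\,\rho\le8\sqrt{Dn}\,\rho$.
\end{proof}

\begin{lemma}\label{lem:spider}
There are weights $\omega\ge1$ on $U$ such that $\langle a_S,\omega\rangle\ge4\gamma\theta$ for every spider $S$, where $\theta$ is the least weight of a foot of $S$.
\end{lemma}

\begin{proof}
We repair violated constraints one at a time and track $\|\omega\|^2$, as in the analysis of the perceptron. Put $\beta=8\gamma=1/(60\sqrt D)$ and $\delta=\beta/N$, and start from $\omega\equiv1$. Suppose there are a spider $S$ and an integer $j\ge0$ such that all feet of $S$ have weight at least $2^j$ and $\langle a_S,\omega\rangle<\beta2^j$. Then add $\delta a_S$ to $\omega$, and call this a step of \emph{scale} $j$. It increases $\|\omega\|^2$ by
\[
  2\delta\langle a_S,\omega\rangle+\delta^2\|a_S\|^2\le2\delta\beta2^j+\delta^2N\le3\delta\beta2^j.
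\]

Consider $\omega$ after any finite number of steps. Let $t_j$ be the number of steps of scale $j$ so far, let $g_j$ be the total vector they added, and let $A_j=\{v:\omega(v)\ge2^j\}$. Weights never decrease, so $A_j$ contains every foot used at scale $j$. Lemma~\ref{lem:congestion} gives $\delta t_j\le8\sqrt{D|A_j|}\,\|g_j\|$. We also have
\[
  \sum_j\|g_j\|^2\le\|\omega\|^2,\qquad \sum_j4^j|A_j|\le\tfrac43\|\omega\|^2.
\]
The first inequality holds because the $g_j$ are nonnegative and sum to at most $\omega$. The second is a geometric sum at each vertex. By Cauchy--Schwarz,
\[
  \|\omega\|^2-N\le3\beta\sum_j2^j\delta t_j
  \le24\beta\sqrt D\sum_j2^j\sqrt{|A_j|}\,\|g_j\|
  \le\tfrac25\sqrt{\tfrac43}\,\|\omega\|^2\le\tfrac12\|\omega\|^2.
\]
Hence $\|\omega\|^2\le2N$ at all times. Each step raises some weight by at least $\delta/\sqrt N$, so the process stops. At that point, taking $j=\lfloor\log_2\theta\rfloor$ gives $\langle a_S,\omega\rangle\ge\beta\theta/2=4\gamma\theta$.
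\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
Use the weights of Lemma~\ref{lem:spider}. Fix $u$ and an integer $i\ge0$, and put $\theta=2^{-i}\omega(u)$. Let $r$ count the vertices $v$ near $u$ with $\theta/2<\min(\omega(u),\omega(v))\le\theta$.

If $r\ge4D$, these vertices are the feet of a spider centered at $u$. Its feet weigh more than $\theta/2$, and the interior of each leg weighs at most $\gamma\theta$. Lemma~\ref{lem:spider} gives $2\gamma\theta\le\omega(u)/\sqrt r+\gamma\theta$, so $r\le4^i\gamma^{-2}$. The same bound holds if $r<4D$, because $4D\le\gamma^{-2}$.

Each of these vertices has $\kappa(u,v)\le8^{-i}$. The whole sum is therefore at most $\sum_{i\ge0}2^{-i}\gamma^{-2}=2\gamma^{-2}$.
\end{proof}

\section{Proof of the witness theorem (Theorem~\ref{thm:witness})}\label{app:witness}

Fix weights as in Proposition~\ref{prop:weights}.

\begin{definition}\label{def:witness}
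A set $Y$ of $k\ge1$ vertices is a \emph{witness} if there is a rooted tree with vertex set $Y$ in which every child is near its parent and
\[
  \prod_{\text{tree edges}}\kappa(\text{parent},\text{child})\ge(\gamma/6)^{3k}.
\]
\end{definition}

\begin{proof}[Proof of Theorem~\ref{thm:witness}(i)]
There are at most $4^k$ rooted trees on $k$ nodes up to isomorphism. Fix one, and consider all maps from its nodes to $V(U)$ that send tree edges to near pairs. Summing out one leaf at a time with Proposition~\ref{prop:weights}, the products of $\kappa$ over these maps total at most $N(2\gamma^{-2})^{k-1}$. Each witness of size $k$ is the image of such a map, for some tree, with product at least $(\gamma/6)^{3k}$. So there are at most $N\cdot4^k(2\gamma^{-2})^k(6/\gamma)^{3k}=N\Lambda^k$ of them.
\end{proof}

For part (ii), number the vertices of $P$ as $1,\dots,d$. Add two formal positions with $\omega(0)=\omega(d+1)=+\infty$, and write $\omega(J)$ for the total weight of a set $J$.

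\begin{definition}
A nonempty interval $J=[a,b]\subseteq[1,d]$ is a \emph{pit} if $\omega(J)\le\gamma\min(\omega(a-1),\omega(b+1))$. Its \emph{walls} are $a-1$ and $b+1$. Its \emph{floor} is the set of its elements that lie in no pit properly contained in $J$.
\end{definition}

The whole path is a pit. For example, if the weights are $(1,1,M,M,1,M)$ with $M\ge2/\gamma$, the other pits are $\{1,2\}$ and $\{5\}$, and the floor of the whole path is $\{3,4,6\}$.

\begin{lemma}\label{lem:pits}
The floor of a pit $J$ is nonempty. List it as $i_1<\dots<i_p$, and let $i_0$ and $i_{p+1}$ be the walls of $J$. Call the intervals strictly between consecutive terms of $i_0,\dots,i_{p+1}$ the \emph{gaps} of $J$.
\begin{itemize}
\item[(1)] Every nonempty gap is a pit. Hence consecutive terms that lie in $[1,d]$ are near.
\item[(2)] If $R=\{i_a,\dots,i_b\}$ is a nonempty proper subset of the floor, then
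\[
  \omega(R)>\tfrac\gamma2\min\bigl(\omega(i_{a-1}),\omega(i_{b+1})\bigr).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Two pits whose union is an interval are nested. Otherwise they are $[a,b]$ and $[a',b']$ with $a<a'\le b+1$ and $b<b'$. Each then contains a wall of the other, so $\omega(a'-1)\le\gamma\omega(b+1)\le\gamma^2\omega(a'-1)$. This is impossible for a finite positive weight.

It follows that the maximal pits properly contained in $J$ are disjoint and non-adjacent. They cannot cover $J$, and they are exactly its nonempty gaps. This proves nonemptiness and (1).

For (2), let $I$ be the interval strictly between $i_{a-1}$ and $i_{b+1}$. It is properly contained in $J$ and meets the floor, so it is not a pit. Thus $\omega(I)>\gamma\min(\omega(i_{a-1}),\omega(i_{b+1}))$. Each nonempty gap inside $I$ has a wall in $R$ and weighs at most $\gamma$ times that wall. Each element of $R$ is a wall of at most two gaps. So $\omega(I)\le(1+2\gamma)\omega(R)\le2\omega(R)$.
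\end{proof}

A single step along a floor can reduce the weight by a large factor. The next lemma shows that, on average, the factor is bounded.

\begin{lemma}\label{lem:drop}
Regard the floor $i_1,\dots,i_p$ of a pit $J$ as a path, and direct its edges away from any chosen element. Then $\prod_{u\to v}\kappa(u,v)\ge(\gamma/6)^{3p}$.
\end{lemma}

\begin{proof}
For $y>0$, let $\nu(y)$ count the edges $u\to v$ with $\omega(v)<y\le\omega(u)$. Then
\[
  -\frac13\sum_{u\to v}\ln\kappa(u,v)=\int_0^\infty\nu(y)\,\frac{dy}y.
\]
An edge $u\to v$ counted by $\nu(y)$ enters a maximal run $R$ of consecutive floor elements of weight below $y$. Distinct edges enter distinct runs, because all edges point away from one root.

The run $R$ omits $u$, so it is a proper subset of the floor. Both terms adjacent to $R$ in $i_0,\dots,i_{p+1}$ weigh at least $y$. For a floor element this follows from maximality, and a wall of $J$ weighs at least $\omega(J)\ge\omega(u)\ge y$. Lemma~\ref{lem:pits}(2) gives $\omega(R)>\gamma y/2$, and therefore $\sum_{i\in R}\min(1,2\omega(i)/(\gamma y))\ge1$. Summing over the runs,
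\[
  \nu(y)\le\sum_{\substack{i\text{ in the floor}\\ \omega(i)<y}}\min\Bigl(1,\frac{2\omega(i)}{\gamma y}\Bigr).
\]
Each floor element thus contributes at most
\[
  \int_{\omega(i)}^\infty\min\Bigl(1,\frac{2\omega(i)}{\gamma y}\Bigr)\frac{dy}y=\ln\frac2\gamma+1\le\ln\frac6\gamma
\]
to the integral, which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $J_0\supset J_1\supset\dots\supset J_r$ be pits, each after the first being a gap of its predecessor. The union of their floors is a witness.
\end{lemma}

\begin{proof}
The floors are disjoint. Choose any root in the floor of $J_r$, and direct that floor away from it.

Suppose the floors of $J_r,\dots,J_t$ have been joined into a rooted tree, where $t\ge1$. At least one wall $v$ of $J_t$ lies in the floor of $J_{t-1}$. Let $u$ be the element of the floor of $J_t$ closest to $v$. By Lemma~\ref{lem:pits}(1), $u$ and $v$ are near. Also $\omega(v)\ge\omega(J_t)\ge\omega(u)$, so $\kappa(u,v)=1$. Attach $v$ as a child of $u$, and direct the floor of $J_{t-1}$ away from $v$.

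Applying Lemma~\ref{lem:drop} to each floor shows that the final tree satisfies Definition~\ref{def:witness}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:witness}(ii)]
For $a\in V(F)$, let $I_a\subseteq[1,d]$ be the interval of bags containing $a$. For a pit $J$, let $F_J$ be the subgraph of $F$ induced by the vertices $a$ with $I_a\subseteq J$. Let $A_J$ be the set of those vertices of $F_J$ whose interval meets the floor of $J$.

Adjacent vertices of $F$ have intersecting intervals. Hence $F_J-A_J$ is the disjoint union of the graphs $F_{J'}$ over the nonempty gaps $J'$ of $J$, and
\[
  \td(F_J)\le|A_J|+\max_{J'}\td(F_{J'}),
\]
where an empty maximum is $0$. Start from $J_0=[1,d]$, for which $F_{J_0}=F$, and pass repeatedly to a maximizing gap until no nonempty gap remains. The resulting chain satisfies $\sum_t|A_{J_t}|\ge\td(F)$. The union $Y$ of its floors is a witness by Lemma~\ref{lem:chain}. The sets $A_{J_t}$ are pairwise disjoint, and all lie in $\bigcup_{v\in Y}B_v$.
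\end{proof}

\section{Proof of the size bounds (Theorem~\ref{thm:main})}\label{app:main}

Put $m=|E(F)|$. An $s$--$z$ path \emph{reads} the assignment $\sigma$ if its variable edges carry exactly the $m$ variables $x_{e,\sigma|_e}$, once each and in any order. Since $F$ has no isolated vertices, a path reads at most one assignment. The first lemma is a form of the lower-envelope argument of Jerrum and Snir \cite{js}.

\begin{lemma}\label{lem:clean}
Suppose $f_G=f_{F,q}$ on nonnegative inputs. Then $G$ has a two-terminal subgraph in which every $s$--$z$ path reads an assignment and every assignment is read by some path.
\end{lemma}

\begin{proof}
Delete the $+\infty$-edges and set the remaining constants to $0$. The new function is $\lim_{t\to\infty}f_G(tx)/t$, which still equals $f_{F,q}(x)$ for $x\ge0$.

Setting the variables of one edge $e$ of $F$ to $1$ and all others to $0$ gives the value $1$. So every $s$--$z$ path carries a variable of each edge of $F$, and has at least $m$ variable edges. Call a path \emph{tight} if it has exactly $m$.

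Given a tight path, set its variables to $0$ and all others to $1$. The value is $0$, so some assignment uses only these variables, and the path reads it. Conversely, given $\sigma$, set its variables to $1$ and all others to $2$. The value is $m$, and a path attaining it is tight and reads $\sigma$.

Take the union of the tight paths. Let $\mu(v)$ be the least number of variable edges on an $s$--$v$ path. Along an edge of a tight path, $\mu$ increases by $1$ if the edge carries a variable, and is unchanged otherwise. As $\mu(z)=m$, every $s$--$z$ path of the union is tight.
\end{proof}

\begin{lemma}\label{lem:bags}
Suppose in addition that $G$ is $K_h$-minor-free, with $h\ge4$. There is a simple $K_h$-minor-free graph $U$ on at most $2|G|$ vertices, with a set $B_v\subseteq V(F)$ and a map $\tau_v:B_v\to[q]$ at each vertex $v$, such that every assignment $\sigma$ has a path $P_\sigma$ in $U$ with these properties:
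\begin{itemize}
\item[(1)] $\sigma$ extends $\tau_v$ for every $v\in P_\sigma$;
\item[(2)] $(B_v)_{v\in P_\sigma}$ is a path decomposition of $F$;
\item[(3)] every $Y\subseteq V(P_\sigma)$ satisfies $|Y|\le2\Delta|B(Y)|$, where $B(Y)=\bigcup_{v\in Y}B_v$.
\end{itemize}
\end{lemma}

\begin{proof}
Pass to the subgraph of Lemma~\ref{lem:clean}.

\emph{Labels.} Any $s$--$v$ path followed by any $v$--$z$ path reads an assignment. Hence the set $X_v\subseteq E(F)$ of edges whose variables occur before $v$ depends only on $v$. Let $B_v$ be the set of vertices of $F$ incident both to an edge in $X_v$ and to an edge outside it. Every prefix and every suffix at $v$ specifies the states on $B_v$, and each prefix agrees with each suffix. So all paths through $v$ give the same map $\tau_v:B_v\to[q]$.

\emph{The graph.} The two ends of a constant edge have the same $X_v$ and $B_v$. They have the same $\tau_v$ too, since the edge lies on an $s$--$z$ path. Forget directions and contract all constant edges, keeping these labels. No variable edge becomes a loop, because $|X_v|$ differs at its ends. Now subdivide each variable edge once. If the edge left $u$ and carried $x_{e,\tau}$, give the new vertex the bag $B_u\cup e$ and the map that combines $\tau_u$ and $\tau$. These two maps agree because the edge lies on an $s$--$z$ path. Finally, delete the images of $s$ and $z$. The resulting graph $U$ is simple, has at most $2|G|$ vertices, and is $K_h$-minor-free by (M2).

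\emph{The paths.} Choose a path reading $\sigma$, and let $e_1,\dots,e_m$ be the order in which it treats the edges of $F$. Its image in $U$ is
\[
  P_\sigma=(u_1,v_1,u_2,\dots,v_{m-1},u_m),
\]
where $u_j$ subdivides the $j$th variable edge and $X_{v_j}=\{e_1,\dots,e_j\}$. These vertices are distinct, and (1) holds by construction. If $e_i$ and $e_j$ are the first and last edges containing a vertex $a$ of $F$, then $a$ lies in exactly the bags from $u_i$ to $u_j$. Since also $e_j\subseteq B_{u_j}$ for all $j$, we obtain (2).

For (3), note that at most $\Delta|B(Y)|$ edges of $F$ meet $B(Y)$. Each $u_j\in Y$ supplies its own such edge $e_j$. Suppose $Y$ also contains $k\ge1$ of the vertices $v_j$. Their sets $X_{v_j}$ cut the sequence $e_1,\dots,e_m$ into $k+1$ nonempty blocks. As $F$ is connected, each block has an edge that shares an end $a$ with an edge of another block. Some $X_{v_j}$ with $v_j\in Y$ contains exactly one of these two edges, so $a\in B(Y)$. Thus $k+1\le\Delta|B(Y)|$. Adding the two counts proves (3).
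\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Lower bound.} Let $G$ be $K_h$-minor-free with $f_G=f_{F,q}$ on nonnegative inputs. Take $U$ from Lemma~\ref{lem:bags}, with $N\le2|G|$ vertices. By (M1), Theorem~\ref{thm:witness} applies with $D=O(h\sqrt{\log h})$. Put $M=\Lambda^{2\Delta}$. Since $\Lambda=O(D^{5/2})$ and $h\ge4$, there is an absolute $C$ with $8M\le h^{C\Delta}$. It suffices to show $|G|\ge(q/(8M))^{\td(F)}$. This is trivial if $q\le8M$, so assume $q>8M$.

For each assignment $\sigma$, Theorem~\ref{thm:witness}(ii) gives a witness $Y_\sigma\subseteq V(P_\sigma)$ with $|B(Y_\sigma)|\ge\td(F)$. Consider the assignments with $|B(Y_\sigma)|=b$. By Lemma~\ref{lem:bags}(3), their witnesses have size at most $2\Delta b$. By Theorem~\ref{thm:witness}(i), the number of such witnesses is at most
\[
  \sum_{k\le2\Delta b}N\Lambda^k\le2NM^b.
\]
By Lemma~\ref{lem:bags}(1), the witness determines $\sigma$ on $b$ vertices, so each witness accounts for at most a $q^{-b}$ fraction of all assignments. Therefore
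\[
  1\le\sum_{b\ge\td(F)}2N\Bigl(\frac Mq\Bigr)^b
  \le8|G|\Bigl(\frac Mq\Bigr)^{\td(F)}
  \le|G|\Bigl(\frac{8M}q\Bigr)^{\td(F)}.
\]

\emph{Upper bounds.} The middle inequality of the theorem follows from (M3). For the last one, take an elimination forest of depth $\td(F)$. It is a tree because $F$ is connected. For a vertex $a$ and an assignment $\tau$ to its proper ancestors, define $G(a,\tau)$ as the parallel composition of $q$ branches, one for each extension $\tau'$ of $\tau$ to $a$. The branch for $\tau'$ is the series composition of
\begin{itemize}
\item one edge labelled $x_{e,\tau'|_e}$ for each edge $e$ of $F$ joining $a$ to an ancestor, and
\item the DAGs $G(a',\tau')$ for the children $a'$ of $a$.
\end{itemize}
This list is nonempty because $F$ has no isolated vertices. The $s$--$z$ paths of the DAG at the root correspond to the assignments, so it computes $f_{F,q}$. Each edge of $F$ gives rise to at most $q^{\td(F)}$ edges of this DAG.
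\end{proof}

\section{Proofs of the corollaries}\label{app:corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:viterbi}]
Here $\Delta\le2$ and $\td(F)=L:=\lceil\log_2(T+2)\rceil$. If $q\ge h^{2C}$, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:viterbi}
  \size_h(V_{T,q})\ge(q/h^{2C})^{\log_2T}=T^{\,\log_2q-2C\log_2h}.
\end{equation}
For smaller $q$ the right side is at most $1$, so \eqref{eq:viterbi} holds for all $q\ge1$. For $q=T=n\ge2$, the upper bound of Theorem~\ref{thm:main} is at most $n^{\log_2n+3}$. This proves the statement about $V_{n,n}$.

For the upper bound involving $h$, put $k=\lfloor(h-1)/3\rfloor\ge h/6$. Partition $[q]$ into $p=\lceil q/k\rceil\le7q/h$ blocks of size at most $k$. Number the layers of the trellis from $-1$ to $T+1$, where the two end layers consist of the single blocks $\{s\}$ and $\{z\}$.

For layers $i<j$ and blocks $A,B$ in those layers, we build a DAG with entry vertices $A$ and exit vertices $B$, whose entry-to-exit paths correspond to the trellis paths from $A$ to $B$. If $j=i+1$, take the trellis edges from $A$ to $B$. Otherwise, for each block $Z$ of layer $\lfloor(i+j)/2\rfloor$, create a fresh copy of $Z$, and attach the recursively built DAGs from $A$ to $Z$ and from $Z$ to $B$.

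The DAG from $\{s\}$ to $\{z\}$ computes $V_{T,q}$. The sets $A\cup B$ and $A\cup Z\cup B$, arranged along the recursion, form a tree decomposition with bags of size at most $3k\le h-1$. By (M3) there is no $K_h$ minor. The number of edges is at most
\[
  k^2(2p)^L\le h^2(14q/h)^L=O_{q,h}\bigl(T^{\,\log_2q-\log_2h+4}\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:composition}]
By \eqref{eq:viterbi}, it suffices to show that $G$ has no $K_{h+1}$ minor.

(i) For a two-terminal DAG $A$, let $A^+$ be its underlying graph with the terminals joined by an edge. If $H$ is $K_h$-minor-free, then $H^+$ is $K_{h+1}$-minor-free. The graph $\Phi_H(A_1,\dots,A_r)^+$ is a subgraph of the result of gluing each $A_i^+$ to $H^+$ along an edge. The claim follows by induction from (M2).

(ii) Give each initial edge the bag of its two ends. Give each gluing the bag of all marked vertices of its arguments, viewed as vertices of $G$. Only marked vertices are ever identified, and an erased mark never returns. So these bags, arranged along the construction, form a tree decomposition of $G$. They have size at most $h$, and (M3) applies.
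\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
Suppose $H$ has maximum degree at most $3$, and put $h=\max(4,|V(H)|)$. A graph with a $K_h$ minor has an $H$ minor, and so contains a subdivision of $H$ by (M4). The class is therefore $K_h$-minor-free, and \eqref{eq:viterbi} applies.

Now suppose $H$ has a vertex of degree at least $4$. Replace each vertex of $G$ of total degree $d$ by a directed path of $0$-edges on $d$ vertices. Attach the original edges to distinct vertices of this path, with all incoming edges before all outgoing edges. The new source is the first vertex replacing $s$, and the new sink is the last vertex replacing $z$. This preserves the $s$--$z$ paths and their weights and uses at most $3|G|$ edges. The new graph has maximum degree at most $3$, so it contains no subdivision of $H$.
\end{proof}

\end{document}
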